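# A short convergence proof for modulus-based AOR methods for complex-valued horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Complex horizontal linear complementarity problems; Modulus-based methods; Accelerated over-relaxation; Weighted maximum norm

**Abstract.** Mezzadri and Galligani proved that modulus-based accelerated over-relaxation (AOR) methods converge for the complex-valued horizontal linear complementarity problem (CHLCP). They assume entrywise bounds on the parameter matrix, an $H_+$-matrix property, and a further condition in the case of over-relaxation. We give a simpler proof of their theorem, for both real-valued formulations and for its whole range of parameters. One explicit Jacobi-type map is shown to be a contraction in a weighted maximum norm. When the AOR parameters satisfy $0\le\beta\le\alpha$, each component of an AOR step is a component of this map, evaluated between the old and the new iterate, and convergence follows. The only theorem we use is Banach's contraction principle. Under the same assumptions, the argument covers the accelerated methods, proves that the solution exists and is unique, and gives an explicit contraction factor.

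## 1. Introduction

Given $\tilde A,\tilde B\in\mathbb C^{n\times n}$, $\tilde q\in\mathbb C^n$ and angles $\gamma_1,\dots,\gamma_n$, the complex-valued horizontal linear complementarity problem (CHLCP) asks for $\tilde z,\tilde w\in\mathbb C^n$ such that

$$\tilde A\tilde z-\tilde B\tilde w=\tilde q;\qquad |\arg \tilde z_j|\le\gamma_j,\quad |\arg \tilde w_j|\le\frac\pi2-\gamma_j\quad(j=1,\dots,n);\qquad \operatorname{Re}(\tilde z^*\tilde w)=0. \tag{1.1}$$

Tildes mark complex quantities, $\tilde z^*$ is the conjugate transpose, and $\arg 0=0$. As in [1], where the problem was introduced, we assume $0<\gamma_j<\pi/2$ throughout.

The case $\tilde B=I$ goes back to McCallum [2,3], who reduced it to a real problem of order $2n$. Li and Wu [4] solved the reduced problem by a variant of Bai's modulus-based splitting methods [5]. Those methods have an accelerated form [6] and were extended to real horizontal problems in [7,8]. Mezzadri and Galligani [1] then applied them to (1.1). Their main result [1, Theorem 3.2] gives conditions on the real and imaginary parts of the data under which the modulus-based AOR method converges. As they explain, it does not follow from [7,8], which restrict the signs of the entries or, for general relaxation parameters, the choice of the parameter matrix.

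The proof in [1], which is the only one we know, bounds the inverse of the splitting matrix by the inverse of its comparison matrix. It then computes the diagonal, lower and upper parts of an auxiliary matrix separately, and concludes by a spectral radius theorem for $M$-splittings [9]. The accelerated method needs a second error estimate and a further result on $M$-matrices.

The purpose of this paper is to show that these steps can be avoided. Specifically:

- We prove one convergence criterion (Theorem 3.1) for real problems whose matrices have positive diagonals, with $0\le\beta\le\alpha$. The splitting matrix is never inverted, and $\beta$ appears only as the weight of a convex combination.
- We deduce [1, Theorems 3.2 and 3.3] from it (Theorem 3.2). Unique solvability, which is assumed in [1], becomes a conclusion.
- We use the same idea to prove the remaining theorem of [1], on block-diagonal methods (Theorem 3.3).

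The underlying principle is classical: a contraction in a weighted maximum norm tolerates any mixture of old and new components. It is the basis of chaotic relaxation [10] and of the treatment of Gauss–Seidel iterations in [11, Chapter 3]. Positive diagonal scalings have been used for modulus-based methods, for instance in [12]. Weighted maximum norms are used for projected SOR in [13], where the weight is obtained from a triangular comparison matrix and $M$-matrix theory. The identity $|a+c|+|a-c|=2\max\{|a|,|c|\}$ is applied to off-diagonal entries in [1]. What we add is the observation that the modulus-based AOR methods all evaluate one two-argument map, to which this identity applies as a whole, diagonal included.

Section 2 recalls the formulations and the algorithms. Section 3 contains the proofs, Section 4 gives two examples, and Section 5 concludes.

Inequalities, absolute values and maxima of vectors and matrices are taken entrywise, and $e$ is the vector of ones. We write $A=D_A-L_A-U_A$, where $D_A$ is diagonal and $L_A$, $U_A$ are strictly lower and strictly upper triangular. The comparison matrix of $A$ is $\langle A\rangle=|D_A|-|L_A|-|U_A|$. An $M$-matrix is a nonsingular matrix with nonpositive off-diagonal entries and nonnegative inverse. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix. For $v>0$ we set $\|x\|_v=\max_i|x_i|/v_i$, so that $|x|\le\|x\|_v\,v$.

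## 2. Real-valued formulations of the CHLCP

This section only sets up the problem and the methods, following [1,3].

### 2.1. Equivalent problem in the real space

Let the subscripts $R$ and $I$ denote real and imaginary parts. Put $t_j=\tan\gamma_j$, $T=\operatorname{diag}(t_1,\dots,t_n)$, and

$$z=\begin{pmatrix}Tz_R+z_I\\ Tz_R-z_I\end{pmatrix},\qquad w=\begin{pmatrix}T^{-1}w_R+w_I\\ T^{-1}w_R-w_I\end{pmatrix}.$$

The conditions on the arguments in (1.1) say that $z,w\ge0$, and we have $z^Tw=2\operatorname{Re}(\tilde z^*\tilde w)$. The change of variables is invertible, and the linear system in (1.1) becomes

$$\begin{pmatrix}A_R&-A_I\\A_I&A_R\end{pmatrix}T_1z-\begin{pmatrix}B_R&-B_I\\B_I&B_R\end{pmatrix}T_2w=\begin{pmatrix}q_R\\q_I\end{pmatrix}, \tag{2.1}$$

where

$$T_1=\frac12\begin{pmatrix}T^{-1}&T^{-1}\\I&-I\end{pmatrix},\qquad T_2=\frac12\begin{pmatrix}T&T\\I&-I\end{pmatrix}.$$

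Hence (1.1) is equivalent to a real problem of order $2n$,

$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\quad z^Tw=0. \tag{2.2}$$

Two choices of $A,B,q$ are considered.

#### 2.1.1. General matrices

Multiplying (2.1) by $2\operatorname{diag}(I,-I)$ gives

$$A=\begin{pmatrix}A_RT^{-1}-A_I&A_RT^{-1}+A_I\\-A_R-A_IT^{-1}&A_R-A_IT^{-1}\end{pmatrix},\quad B=\begin{pmatrix}B_RT-B_I&B_RT+B_I\\-B_R-B_IT&B_R-B_IT\end{pmatrix},\quad q=2\begin{pmatrix}q_R\\-q_I\end{pmatrix}. \tag{2.3}$$

#### 2.1.2. Commuting matrices

If $B_I=0$ and $B_RT=TB_R$, we may instead multiply (2.1) by $T_2^{-1}=\begin{pmatrix}T^{-1}&I\\T^{-1}&-I\end{pmatrix}$. This gives

$$A=T_2^{-1}\begin{pmatrix}A_R&-A_I\\A_I&A_R\end{pmatrix}T_1,\qquad B=\begin{pmatrix}B_R&0\\0&B_R\end{pmatrix},\qquad q=T_2^{-1}\begin{pmatrix}q_R\\q_I\end{pmatrix}. \tag{2.4}$$

### 2.2. Modulus-based formulation and algorithms

For positive diagonal matrices $\Gamma$ and $\Lambda$, the substitution

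$$z=\Gamma(|x|+x),\qquad w=\Lambda(|x|-x)$$

maps $\mathbb R^{2n}$ bijectively onto the pairs with $z,w\ge0$ and $z^Tw=0$. Its inverse is $x=(\Gamma^{-1}z-\Lambda^{-1}w)/2$.

Fix $r>0$ and a positive diagonal matrix $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_{2n})$. With $\Gamma=I/r$ and $\Lambda=\Omega/r$, problem (2.2) becomes

$$(A+C)x+(A-C)|x|=rq,\qquad C:=B\Omega. \tag{2.5}$$

The vectors $\tilde z,\tilde w$ depend continuously on $x$, so it suffices to study convergence in $x$.

Let $A$ and $B$ have positive diagonals, and put $D=D_A+D_C=\operatorname{diag}(d_1,\dots,d_{2n})$. The AOR splitting of $A+C$ with parameters $\alpha>0$ and $\beta$ is

$$M=\frac{D-\beta(L_A+L_C)}{\alpha},\qquad N=M-(A+C).$$

In the notation of [1], $M=M_A+M_B\Omega$ and $N=N_A+N_B\Omega$. We describe one step of each method, writing $x=x^{(k)}$ and $y=x^{(k+1)}$.

**Method 1** (Modulus-based AOR, MAOR; [1, Method 2 with (2.18)]). *Compute $y$ from*

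$$My=Nx+(C-A)|x|+rq.$$

**Method 2** (Accelerated MAOR, AMAOR; [1, Method 3 with (2.19)]). *Compute $y$ from*

$$My+(L_C-L_A)|y|=Nx+\big[(D_C-U_C)-(D_A-U_A)\big]|x|+rq.$$

In both cases $y$ is uniquely determined by forward substitution, since every $d_i$ is positive.

The last method uses $\Gamma=\operatorname{diag}(\Omega_2,\Omega_2)$ and $\Lambda=\operatorname{diag}(\Omega_1,\Omega_1)$, with $\Omega_1,\Omega_2$ positive diagonal of order $n$. Problem (2.2) then reads $Px-Q|x|=q$, where $P=A\Gamma+B\Lambda$ and $Q=B\Lambda-A\Gamma$. In this method, subscripts refer to blocks of order $n$.

**Method 3** (Block-diagonal method; [1, Method 1]). *For $l=1,2$, take splittings $A_{ll}=M_{A_{ll}}-N_{A_{ll}}$ and $B_{ll}=M_{B_{ll}}-N_{B_{ll}}$. Put $M_l=M_{A_{ll}}\Omega_2+M_{B_{ll}}\Omega_1$ and $N_l=M_l-P_{ll}$. Compute $y$ from*

$$\begin{aligned}M_1y_1&=N_1x_1+Q_{11}|x_1|+Q_{12}|x_2|-P_{12}x_2+q_1,\\ M_2y_2&=N_2x_2+Q_{22}|x_2|+Q_{21}|y_1|-P_{21}y_1+q_2.\end{aligned}$$

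## 3. Convergence analysis

### 3.1. Convergence of Methods 1 and 2

#### 3.1.1. Auxiliary lemma

We first state the assumptions of [1, Lemmas 3.1 and 3.2], reading the stray subscripts $j$ in [1, (3.4)] as $i$. The entries of $A_R,A_I,B_R,B_I$ are denoted by $a^R_{ij},a^I_{ij},b^R_{ij},b^I_{ij}$, with $1\le i,j\le n$. An upper bound with zero denominator imposes no condition.

**(C1)** The matrices $A,B$ are given by (2.3) and have positive diagonals, and

$$\begin{aligned}
\omega_j&\ge\frac{a^R_{jj}t_j^{-1}-a^I_{jj}}{b^R_{jj}t_j-b^I_{jj}},&\qquad \omega_{j+n}&\ge\frac{a^R_{jj}-a^I_{jj}t_j^{-1}}{b^R_{jj}-b^I_{jj}t_j}&\qquad&\text{for all } j,\\
\omega_j&\le\frac{|a^R_{ij}t_j^{-1}-a^I_{ij}|}{|b^R_{ij}t_j-b^I_{ij}|},& \omega_{j+n}&\le\frac{|a^R_{ij}-a^I_{ij}t_j^{-1}|}{|b^R_{ij}-b^I_{ij}t_j|}&&\text{for } i\ne j,\\
\omega_j&\le\frac{|a^R_{ij}+a^I_{ij}t_j^{-1}|}{|b^R_{ij}+b^I_{ij}t_j|},& \omega_{j+n}&\le\frac{|a^R_{ij}t_j^{-1}+a^I_{ij}|}{|b^R_{ij}t_j+b^I_{ij}|}&&\text{for all } i,j.
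\end{aligned}$$

**(C2)** We are in the commuting case, $A,B$ are given by (2.4), and $A_R,B_R$ have positive diagonals. With $g_{ij}=a^R_{ij}(t_i^{-1}t_j^{-1}+1)$ and $h_{ij}=a^I_{ij}(t_j^{-1}-t_i^{-1})$,

$$\omega_j,\ \omega_{j+n}\ge\frac{g_{jj}}{2b^R_{jj}}\quad\text{for all } j;\qquad \omega_j\le\frac{|g_{ij}+h_{ij}|}{2|b^R_{ij}|},\quad \omega_{j+n}\le\frac{|g_{ij}-h_{ij}|}{2|b^R_{ij}|}\quad\text{for } i\ne j.$$

These conditions compare $A$ and $C=B\Omega$ entry by entry.

**Lemma 3.1.** *Under (C1) or (C2), we have $0<a_{jj}\le c_{jj}$ for all $j$, and $|c_{ij}|\le|a_{ij}|$ for all $i\ne j$.*

**Proof.** Recall that $c_{ij}=b_{ij}\omega_j$. By (2.3), the first line of (C1) is $\omega_j\ge a_{jj}/b_{jj}$ for $1\le j\le 2n$. The second line is $\omega_j\le|a_{ij}|/|b_{ij}|$ at the off-diagonal positions of the two diagonal blocks. The third line is the same bound on the other two blocks.

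In (2.4), the two diagonal blocks of $A$ are

$$\tfrac12\big[T^{-1}A_RT^{-1}+A_R\pm(A_IT^{-1}-T^{-1}A_I)\big].$$

Their entries are $(g_{ij}\pm h_{ij})/2$, with $h_{jj}=0$ and $g_{jj}>0$. So (C2) states the required bounds on these blocks, and $B$ vanishes on the other two. ∎

#### 3.1.2. Convergence theorems

Define

$$K=\frac{D}{\max\{1,\alpha\}}-\max\{|A|,|C|\}.$$

**Theorem 3.1.** *Let $A$ and $B$ be real matrices with positive diagonals, and let $\alpha>0$ and $0\le\beta\le\alpha$. Suppose that $Kv>0$ for some $v>0$. Then (2.5) has exactly one solution $x^*$. From any starting vector, the iterates of Methods 1 and 2 satisfy*

$$\|x^{(k+1)}-x^*\|_v\le\theta\,\|x^{(k)}-x^*\|_v,\qquad \theta:=1-2\alpha\min_i\frac{(Kv)_i}{d_iv_i}\in[0,1).$$

**Proof.** Consider the map

$$G(u,s)=u-\alpha D^{-1}\big[(A+C)u+(A-C)|s|-rq\big].$$

The matrix $D^{-1}(A+C)$ has unit diagonal, and $|A+C|+|A-C|=2\max\{|A|,|C|\}$. Therefore

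$$\begin{aligned}J&:=|I-\alpha D^{-1}(A+C)|+\alpha D^{-1}|A-C|\\&\phantom{:}=(|1-\alpha|-\alpha)I+2\alpha D^{-1}\max\{|A|,|C|\}=I-2\alpha D^{-1}K,\end{aligned}$$

and so $0\le Jv\le\theta v$. Since $\big||s|-|s'|\big|\le|s-s'|$, the triangle inequality gives

$$|G(u,s)-G(u',s')|\le m\,Jv\le\theta m\,v,\qquad m=\max\{\|u-u'\|_v,\|s-s'\|_v\}. \tag{3.1}$$

In particular, $x\mapsto G(x,x)$ is a contraction. By Banach's principle it has exactly one fixed point $x^*$, and its fixed points are the solutions of (2.5).

Now consider a step from $x$ to $y$. Since $N=M-(A+C)$, the $i$th row of either method reads

$$\frac{d_i}{\alpha}(y_i-x_i)+\sum_j(a_{ij}+c_{ij})u_j+\sum_j(a_{ij}-c_{ij})|s_j|=rq_i,$$

where $u_j=s_j=x_j$ for $j\ge i$, while for $j<i$

$$u_j=x_j+\frac\beta\alpha(y_j-x_j),\qquad s_j=\begin{cases}x_j&\text{in Method 1},\\ y_j&\text{in Method 2}.\end{cases}$$

Thus $y_i=G_i(u,s)$ for vectors $u,s$, depending on $i$, whose entries lie between the corresponding entries of $x$ and $y$. Applying the $i$th row of (3.1) with $u'=s'=x^*$, for each $i$, we obtain

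$$\|y-x^*\|_v\le\theta\max\{\|x-x^*\|_v,\ \|y-x^*\|_v\}.$$

As $\theta<1$, the second term in the maximum cannot exceed the first. Hence $\|y-x^*\|_v\le\theta\|x-x^*\|_v$. ∎

The main theorem of [1] and its accelerated counterpart follow by reading off $K$.

**Theorem 3.2** (cf. [1, Theorems 3.2 and 3.3]). *Assume (C1) or (C2). Let $A$ be an $H_+$-matrix, let $0\le\beta\le\alpha$, and suppose that one of the following holds:*

*(a) $0<\alpha\le1$;*

*(b) $1<\alpha<2$, and there is $\kappa>\alpha/2$ such that $\Omega\le\frac{\alpha}{2\kappa(\alpha-1)}D_AD_B^{-1}$ and $A-(1-\tau)D_A$ is an $H_+$-matrix, where $\tau=\frac{2\kappa-\alpha}{2\alpha\kappa}$.*

*Then the CHLCP (1.1) has exactly one solution, and Methods 1 and 2 converge to it from any starting vector.*

**Proof.** By Lemma 3.1, $\max\{|A|,|C|\}=D_C+|L_A|+|U_A|$. In case (a), this gives $K=\langle A\rangle$, and we put $\tau=1$. In case (b), the bound on $\Omega$ says that $(1-\frac1\alpha)D_C\le\frac1{2\kappa}D_A$, so

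$$K=\frac1\alpha D_A-\Big(1-\frac1\alpha\Big)D_C-|L_A|-|U_A|\ \ge\ \tau D_A-|L_A|-|U_A|.$$

In both cases $K\ge E:=\langle A-(1-\tau)D_A\rangle$, and $E$ is an $M$-matrix. The vector $v=E^{-1}e$ is positive, because $E^{-1}$ is nonnegative and has no zero row. Since $Kv\ge Ev=e>0$, Theorem 3.1 applies. ∎

**Remark 3.1.** Theorem 3.2 covers the whole range $0<\beta\le\alpha$ treated in [1], where this restriction is stated in the first claim and retained in the proof of the second. It also allows $\beta=0$. It therefore contains the Jacobi, Gauss–Seidel and SOR statements of [1, Corollaries 3.2 and 3.4]. The additional hypotheses in [1], that $M$ be an $H_+$-matrix and that $\langle M\rangle-|L_A+L_C|$ be an $M$-matrix, are not used. They hold automatically, since both matrices are triangular with positive diagonal.

**Remark 3.2.** The matrix $K$ is symmetric in the roles of $A$ and $C$. Theorem 3.1 thus also covers the reversed inequalities of [1, Remark 3.9], and it does not require the same matrix to dominate at every position.

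### 3.2. Convergence of Method 3

The last step of the proof of Theorem 3.1 also settles the block-diagonal method with general splittings.

**Theorem 3.3** (cf. [1, Theorem 3.1]). *In Method 3, let $M_1$ and $M_2$ be $H_+$-matrices, and put*

$$\begin{aligned}W_1&=\langle M_1\rangle^{-1}(|N_1|+|Q_{11}|),&\qquad W_2&=\langle M_1\rangle^{-1}(|P_{12}|+|Q_{12}|),\\ V_1&=\langle M_2\rangle^{-1}(|N_2|+|Q_{22}|),& V_2&=\langle M_2\rangle^{-1}(|P_{21}|+|Q_{21}|).\end{aligned}$$

*Suppose that $V_1+V_2\le W_1+W_2$, as is the case if $V_1\le W_1$ and $V_2\le W_2$, and that the spectral radius of $W_1+W_2$ is less than one. Then (1.1) has exactly one solution, and Method 3 converges to it from any starting vector.*

**Proof.** For every vector $h$, the triangle inequality gives $\langle M_l\rangle|h|\le|M_lh|$, and hence $|h|\le\langle M_l\rangle^{-1}|M_lh|$. In particular, $M_l$ is nonsingular.

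Let $v=\sum_{k\ge0}(W_1+W_2)^ke\ge e$. Then $(W_1+W_2)v=v-e\le\theta v$, with $\theta=1-1/\max_iv_i<1$. Let $\|\cdot\|$ be the maximum norm on $\mathbb R^{2n}$ with weight $(v,v)$. If one step maps $x$ to $y$ and $x'$ to $y'$, and $m=\max\{\|x-x'\|,\|y-y'\|\}$, then

$$\begin{aligned}|y_1-y_1'|&\le W_1|x_1-x_1'|+W_2|x_2-x_2'|\le\theta m\,v,\\ |y_2-y_2'|&\le V_1|x_2-x_2'|+V_2|y_1-y_1'|\le\theta m\,v.\end{aligned}$$

So $\|y-y'\|\le\theta m$, which forces $\|y-y'\|\le\theta\|x-x'\|$. The step is therefore a contraction, and its fixed points are the solutions of $Px-Q|x|=q$. ∎

## 4. Examples

The following two examples illustrate Theorem 3.1 and can be checked by hand.

**Example 4.1.** Consider [1, Problem 4.1] with $\mu=4$ and all $\gamma_j=\pi/4$. Here $\tilde B=I$, and (2.4) gives

$$A=\begin{pmatrix}A_R&A_I\\-A_I&A_R\end{pmatrix},\qquad B=I.$$

The diagonal entries of $A$ equal $8$, and the absolute values of the off-diagonal entries of each row sum to at most $6$. For $\Omega=\omega I$ we get

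$$Ke\ge\Big(\frac{8+\omega}{\max\{1,\alpha\}}-\max\{8,\omega\}-6\Big)e.$$

Let $0\le\beta\le\alpha$. If $\omega=8$, Methods 1 and 2 converge for $0<\alpha<8/7$, and for $\alpha=1$ we have $\theta\le3/4$ in every dimension. If $0<\alpha\le1$, they converge for every $\omega>6$, whereas (C2) requires $\omega\ge8$.

**Example 4.2.** The hypothesis $Kv>0$ cannot be weakened to $Kv\ge0$. Take $n=1$, $\tilde A=a>0$, $\tilde B=1$, $\tilde q=-1$ and $\gamma_1=\pi/4$. Then (2.4) gives $A=aI$, $B=I$ and $q=-e$.

Let $\Omega=\omega I$ with $\omega\ge a$, so that $x^*=-\frac{r}{2\omega}e$. Theorem 3.1 applies for $\alpha<1+a/\omega$. At $\alpha=1+a/\omega$ we have $K=0$, and both methods map every $x<0$ to $2x^*-x$. Each starting vector $x\ne x^*$ with $2x^*<x<0$ therefore generates a cycle of period two.

## 5. Conclusions

We have reproved the convergence theorems of [1] without the theory of matrix splittings. For the AOR methods with $0\le\beta\le\alpha$, the proof rests on two facts. The map $G$ is a contraction in a weighted maximum norm, by one matrix identity. Each component of a step evaluates $G$ between the old and the new iterate. The conditions of [1] serve only to supply a positive vector $v$ with $Kv>0$. Any such vector yields existence, uniqueness and an explicit rate, for the standard and the accelerated method at once.

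## Acronyms

| | |
|---|---|
| AMAOR | Accelerated MAOR |
| AOR | Accelerated over-relaxation |
| CHLCP | Complex-valued horizontal linear complementarity problem |
| MAOR | Modulus-based AOR |
| SOR | Successive over-relaxation |

## References

[1] F. Mezzadri, E. Galligani, Modulus-based matrix splitting algorithms for generalized complex-valued horizontal linear complementarity problems, J. Comput. Appl. Math. 460 (2025) 116440.

[2] C.J. McCallum, Existence theory for the complex linear complementarity problem, J. Math. Anal. Appl. 40 (1972) 738–762.

[3] C.J. McCallum, Solution of the complex linear complementarity problem, J. Math. Anal. Appl. 44 (1973) 643–660.

[4] C.-X. Li, S.-L. Wu, Modulus-based matrix splitting methods for complex linear complementarity problem, J. Comput. Appl. Math. 427 (2023) 115139.

[5] Z.-Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, Numer. Linear Algebra Appl. 17 (2010) 917–933.

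[6] N. Zheng, J.-F. Yin, Accelerated modulus-based matrix splitting iteration methods for linear complementarity problem, Numer. Algorithms 64 (2013) 245–262.

[7] F. Mezzadri, E. Galligani, Modulus-based matrix splitting methods for horizontal linear complementarity problems, Numer. Algorithms 83 (2020) 201–219.

[8] H. Zheng, S. Vong, On convergence of the modulus-based matrix splitting iteration method for horizontal linear complementarity problems of $H_+$-matrices, Appl. Math. Comput. 369 (2020) 124890.

[9] A. Frommer, D.B. Szyld, H-splittings and two-stage iterative methods, Numer. Math. 63 (1992) 345–356.

[10] D. Chazan, W. Miranker, Chaotic relaxation, Linear Algebra Appl. 2 (1969) 199–222.

[11] D.P. Bertsekas, J.N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice-Hall, Englewood Cliffs, 1989.

[12] L.-L. Zhang, Z.-R. Ren, Improved convergence theorems of modulus-based matrix splitting iteration methods for linear complementarity problems, Appl. Math. Lett. 26 (2013) 638–642.

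[13] A.K.S. Sengar, B. Kumar, Deepmala, Safeguarded spectral acceleration of projected splitting methods for linear complementarity problems, arXiv:2612.14507, 2026.
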